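\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\oo}{\boldsymbol{o}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{SGD Learns Over-parameterized Pooling Networks on Linearly Separable Data with Exponentially Small Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for SGD on over-parameterized two-layer networks with linearly separable data are variants of the Perceptron bound, and grow polynomially with the inverse margin. We show that a network can do exponentially better. We consider a two-layer convolutional network with log-sum-exp pooling and a GELU, SiLU or softplus activation, on inputs composed of $d$ orthonormal patterns. Plain SGD with a constant step size reaches a global minimum of the hinge loss after $\tilde O(d^5/\rho^3)$ updates, for every order of the examples and every width. Here $\rho$ is the \textit{relative} accuracy to which the separating weights must be specified. The ordinary margin does not appear in the bound. In particular, SGD learns all decision lists, which require exponentially large weights in every kernel, and it generalizes at a rate that does not depend on the network size. The speed-up comes from the interaction of a finite step size with the curvature of the activation: we prove that it is lost as the step size vanishes, and that the same network with a ReLU or Leaky ReLU activation can require exponentially many updates.
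\end{abstract}

\section{Introduction}
\label{sec:introduction}

Linearly separable data is one of the few settings in which the training of over-parameterized networks can be analyzed with no assumption on the input distribution. \citet{bgms} proved that SGD on a two-layer Leaky ReLU network obeys a version of the Perceptron theorem. If the data has margin $1/\norm{\ww^*}$, then SGD makes $O(\norm{\ww^*}^2)$ updates regardless of the width, and therefore it generalizes. Their argument has since been extended to other losses and to noisy labels.

These results show that a large network is not much worse than a Perceptron. They give no reason to prefer the network, and they share the Perceptron's main weakness. Many simple rules are linearly separable only with an exponentially small margin. The standard example is a decision list, in which the most important feature that is present determines the label. For such rules the Perceptron bound is exponential, and no choice of kernel repairs it \citep{bvw}. Thus a guarantee for these rules cannot come from comparing the network with a large margin predictor over fixed features. This raises the question of whether SGD on a neural network can be exponentially faster than the Perceptron on linearly separable data, under a guarantee that is just as indifferent to the width and to the order of the examples.

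We show that it can. We keep the loss, the algorithm and the fixed second layer of \citet{bgms}. We apply their network to each patch of the input, pool the two class scores over the patches, and use a smooth activation such as GELU. The number of updates is then governed by the relative precision that the separating weights require, as in floating point arithmetic, and the weights may have arbitrarily different magnitudes. The reason is a second order effect of SGD. When the activation is convex near the origin, a step up followed by a step down does not return a neuron to its starting point, but leaves it slightly lower. Patterns that keep taking part in errors therefore sink, and this uncovers the patterns that they were hiding from the pooling layer.

\section{Problem Formulation}
\label{sec:formulation}

Let $\oo_1,\dots,\oo_d\in\reals^D$ be orthonormal vectors, which we call \textit{patterns}. They are not known to the learner, and $D$ is arbitrary. An input $\xx=(\xx_p)_p$ is a non-empty sequence of at most $m$ \textit{patches}. Each patch is close to a pattern, namely $\norm{\xx_p-\oo_{i(p)}}\le\zeta$ for some index $i(p)$, where $0\le\zeta<1/2$ and the perturbation may be adversarial. Let $\phi_i(\xx)$ be the number of patches with $i(p)=i$. For example, if $\xx$ is a text in one-hot encoding then $\phi(\xx)$ is its bag of words. A vector in $\{0,1\}^\ell$ is encoded by its $\ell$ true literals and one constant pattern, so that $d=2\ell+1$.

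A set of examples $(\xx,y)$ with $y\in\{\pm1\}$ is linearly separable with \textit{relative margin} $\rho\in(0,1]$ if there is $\ww^*\in\reals^d$ such that every example satisfies
\begin{equation}
\label{eq:relative}
y\inner{\ww^*,\phi(\xx)}\ \ge\ \rho\sum_{i=1}^d|w^*_i|\,\phi_i(\xx)\ >\ 0 .
\end{equation}
In other words, no label changes when each weight is multiplied by its own factor in $(1-\rho,1+\rho)$. By H\"older's inequality, the relative margin is at least the normalized Euclidean margin that governs the Perceptron, and at least the $\ell_1/\ell_\infty$ margin that governs Winnow \citep{winnow}.

It can be exponentially larger than both. A \textit{decision list} consists of distinct patterns $i_1,\dots,i_r$ with labels $y_1,\dots,y_r$. An input receives the label of the first listed pattern that occurs in it, and we assume that one always does. The weights $w^*_{i_l}=y_l(3m)^{-l}$ show that every decision list has relative margin $1/2$, whereas its ordinary margin can be $2^{-\Omega(r)}$.

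The network has $2k$ filters $\ww_{c,j}\in\reals^D$, where $c\in\{\pm1\}$ is a class and $1\le j\le k$. We denote them jointly by $W$. The second layer is fixed and has weights of magnitude $v>0$. The score of class $c$ on a patch $\zz$, and the output of the network, are
\begin{equation}
\label{eq:network}
f_c(\zz)=v\sum_{j=1}^k\sigma(\inner{\ww_{c,j},\zz}),\qquad
N_W(\xx)=\frac1\beta\log\sum_p e^{\beta f_{+1}(\xx_p)}-\frac1\beta\log\sum_p e^{\beta f_{-1}(\xx_p)},
\end{equation}
where $\beta>0$. This is log-sum-exp pooling of class scores, as used by \citet{pinheiro}.\footnote{If $W$ is initialized at zero, then the filters of each class remain equal. In that case, pooling each filter separately with inverse temperature $\beta vk$, and applying the second layer afterwards, gives the same outputs and the same SGD trajectory.} On inputs with a single patch it is the architecture of \citet{bgms}.

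We call an activation $\sigma$ \textit{curved} if it is twice continuously differentiable, $\sigma'(0)>0$ and $\sigma''(0)>0$. GELU, SiLU and softplus are curved. Replacing $\sigma$ by $(\sigma-\sigma(0))/\sigma'(0)$ and $v$ by $v\sigma'(0)$ does not change $N_W$. Hence for curved activations we assume that $\sigma(0)=0$ and $\sigma'(0)=1$. We write $\kappa=\sigma''(0)$ and fix $\omega_0\in(0,1]$ such that
\begin{equation}
\label{eq:omega}
\kappa\omega_0\le 1/100\qquad\text{and}\qquad \kappa/2\le\sigma''\le2\kappa\ \text{ on }[-\omega_0,\omega_0].
\end{equation}
Both are constants that depend only on $\sigma$.

Given a training set $S$ of $n$ examples, let $L_S(W)$ be the average over $S$ of the hinge loss $\max\{1-yN_W(\xx),0\}$. SGD processes one example at a time with a constant step size $\eta$. If $yN_W(\xx)<1$ it sets
\begin{equation}
\label{eq:sgd}
W\leftarrow W+\eta\, y\,\nabla_W N_W(\xx),
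\end{equation}
and we call this step an \textit{update}. Otherwise $W$ is unchanged. Every classification mistake causes an update. Our bounds on the number of updates hold for arbitrary sequences of examples. When we run SGD \textit{on $S$}, the examples are drawn from $S$ uniformly at random.

The width enters the analysis only through the two quantities
\[
\Lambda=\beta vk\qquad\text{and}\qquad\tau=\eta v\Lambda ,
\]
which are the gain of the pooling layer and the effective step size. Holding them fixed as $k$ grows means that $v\propto1/k$ and $\eta\propto k$. For a homogeneous activation, this dependence on $k$ is equivalent to the one in \citet{bgms}.

\section{Main Result}
\label{sec:main}

Our main result concerns curved activations and data with relative margin $\rho$. With hyperparameters that depend only on $\sigma,k,d,m$ and $\rho$, SGD makes at most
\begin{equation}
\label{eq:main}
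M=O\left(\frac{d^5\log^2(8m/\rho)}{\rho^3}\right)
\end{equation}
updates, and hence converges to a global minimum of $L_S$ (Theorem \ref{thm:convergence} and Corollary \ref{cor:convergence}). This holds for every width, every sufficiently small initialization, every order of the examples, and adversarial patch noise of inverse polynomial size. The bound does not involve $\norm{\ww^*}$. For decision lists it is polynomial, while the Perceptron bound is exponential. For vector inputs in the unit ball, a weighted version of the pooling layer replaces the Perceptron bound $\norm{\ww^*}^2$ by $\mathrm{poly}(d,1/\rho,\log\norm{\ww^*})$ (Corollary \ref{cor:vector}).

A compression argument turns (\ref{eq:main}) into a test error of $O(M\log n/n)$ for any network size (Theorem \ref{thm:generalization}), although wide networks have global minima that overfit (Proposition \ref{prop:expressiveness}).

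We also identify what causes the speed-up. As a function of the hyperparameters, our upper bound is proportional to $\Lambda/(\kappa\tau^2)$, so it diverges when either the curvature or the step size tends to zero. We prove that this dependence is necessary until the bound becomes exponential in $d$ (Theorem \ref{thm:lower}). With a ReLU, Leaky ReLU or linear activation, the same network with the same hyperparameters can be forced to make $2^{\Omega(d)}$ updates on a decision list (Theorem \ref{thm:leaky}). SGD on any fixed bounded features fails as well (Proposition \ref{prop:kernel}).

Section \ref{sec:related} reviews earlier work. Sections \ref{sec:convergence} and \ref{sec:generalization} contain the convergence and generalization results, Section \ref{sec:other} treats other activations and models, and Section \ref{sec:conclusion} lists the limitations of the analysis. Proofs that are not given in the text appear in the appendix.

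\section{Related Work}
\label{sec:related}

The Perceptron argument of \citet{bgms} was extended to ReLU networks with injected noise \citep{wang}, to the cross-entropy loss \citep{sarussi}, to adversarial label noise \citep{frei} and to benign overfitting \citep{karhadkar}. Kernel analyses give guarantees for functions of bounded norm in a fixed feature space \citep{daniely,ji}. On separable data, all of these bounds grow polynomially with an inverse margin. We follow \citet{bgms} in bounding the number of updates and then applying a compression bound, but we use different potential functions. \citet{maxpool} analyze max-pooling networks on orthonormal patterns, for a specific pattern detection distribution and layerwise training. We use their type of input without any distributional assumption.

Several works separate gradient methods from kernels in a distribution-free setting. \citet{abbe} show that SGD can emulate any efficient learning algorithm, using a network that is constructed to encode the algorithm. \citet{allenzhu} give a separation for regression with residual networks. \citet{chen} construct classes that ordinary SGD learns with deep ReLU networks in quasipolynomial time, and whose exact dimension complexity is superpolynomial in that budget. Their measure is the number of features, whereas ours is the number of updates, so the two separations are not comparable. Ours is exponential, concerns a classical concept class, and comes with a polynomial mistake bound. We are not aware of an earlier polynomial mistake bound for decision lists that is achieved by plain SGD on a network which was not built to emulate another algorithm.

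Halfspaces with small margin can be learned by cutting plane and rescaling methods \citep{maass,dunagan,dadush}, which maintain an explicit matrix or change of basis. Decision lists were introduced by \citet{rivest}. They can be learned online by demoting the rules that err \citep{helmbold,blum}. The same idea was developed for constraint ranking in linguistics \citep{tesar}. There, \citet{pater} observed that promoting and demoting by equal amounts can fail, and \citet{magri} proved convergence when promotion is calibrated to be weaker than demotion. Magri's argument is the closest precursor of ours. We show that SGD produces such a calibration by itself, and we extend the argument from rankings to all halfspaces with a relative margin. The potential that we use for this extension is the leading term of the Bregman divergence of the log-barrier, which is familiar in online learning \citep{foster}.

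It is known that finite steps break the conservation laws of gradient flow \citep{kunin}, and that SGD noise shrinks the weights that it acts on \citep{pesme,collapse}. Those works study the effect on the trajectory and on the solution that is selected. Here an effect of this kind decides between polynomial and exponential running time.

\section{Convergence Analysis}
\label{sec:convergence}

Throughout this section $\sigma$ is a curved activation. We first bound the number of updates from above, and then show that the dependence of the bound on the hyperparameters is correct.

\subsection{Upper Bound}
\label{sec:upper}

The first step is to represent the separator as a comparison between two positive sums, whose coefficients have a bounded range no matter how large $\norm{\ww^*}$ is.

\begin{lemma}
\label{lem:range}
Suppose that (\ref{eq:relative}) holds and let $K=8m/\rho$. There are numbers $a_{c,i}\in[K^{-d},2]$ such that the sums $Z^*_c(\xx)=\sum_i a_{c,i}\phi_i(\xx)$ satisfy $Z^*_y(\xx)\ge e^{\rho}Z^*_{-y}(\xx)$ on every example.
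\end{lemma}

Let $R=4d\log(8m/\rho)$. We require the hyperparameters to satisfy
\begin{equation}
\label{eq:hyper}
\beta\le\frac\rho4,\qquad \tau\le\frac\rho8,\qquad \Lambda\ge\frac{70\,dR}{\rho\,\omega_0},
\end{equation}
and the initial filters to satisfy
\begin{equation}
\label{eq:init}
\norm{\ww_{c,j}}\le1,\qquad|\inner{\ww_{c,j},\oo_i}|\le1/\Lambda\qquad\text{for all }c,j,i.
\end{equation}
Any initialization with filters of norm at most $1/\Lambda$ qualifies, whatever the patterns are.

\begin{theorem}
\label{thm:convergence}
Assume (\ref{eq:hyper}) and (\ref{eq:init}), and let
\[
M=\left\lceil\frac{16\,d^2R\,\Lambda}{\kappa\,\tau^2}\right\rceil .
\]
If $\zeta\le1/(4\Lambda M^2)$, then on every sequence of examples with relative margin $\rho$, SGD makes fewer than $M$ updates.
\end{theorem}

We sketch the proof for $\zeta=0$. The complete argument is in Appendix \ref{app:convergence}. Let $s_{c,i}=\beta f_c(\oo_i)$ be the \textit{score} of pattern $i$ for class $c$. An update raises the scores of the correct class and lowers those of the other class, in proportion to their softmax weights. These weights can be exponentially small, so the pattern that determines the label may receive almost no gradient. For this reason we do not try to measure progress towards $\ww^*$.

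Instead, we combine two facts. The first is that $\Psi=\sum_{c,i}a_{c,i}e^{-s_{c,i}}$ never increases, because $e^{-s_{c,i}}$ cancels the numerator of the softmax and leaves the two sums of Lemma \ref{lem:range}. Hence no score ever falls below $-R$. The second concerns the coordinate $H(\theta)=\int_0^\theta du/\sigma'(u)$ of a pre-activation $\theta$. To first order, an update adds as much $H$ to one class as it removes from the other. But $H$ is strictly concave, so the total decreases by at least a constant times $\kappa(\eta v)^2/d$ at \textit{every} update. The first fact limits how far the total can fall, and this bounds the number of updates.

Taking equalities in (\ref{eq:hyper}) gives the following.

\begin{cor}
\label{cor:convergence}
Under the assumptions of Theorem \ref{thm:convergence}, with equalities in (\ref{eq:hyper}), we have $M=O(d^5\rho^{-3}\log^2(8m/\rho))$. On a training set $S$ with relative margin $\rho$, SGD almost surely reaches $L_S(W)=0$, after at most $nM$ steps in expectation. For decision lists, $M=O(d^5\log^2(2m))$.
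\end{cor}

Indeed, as long as $L_S(W)>0$, each step is an update with probability at least $1/n$.

The same proof applies to the data model of \citet{bgms}. Given a vector $\zz\in\reals^\ell$, take $d=2\ell$ and $\phi(\zz)=(\max\{\zz,0\},\max\{-\zz,0\})$. Use the noiseless patterns $\oo_1,\dots,\oo_d$ as patches, and replace each sum in (\ref{eq:network}) by the weighted sum $\sum_i\phi_i(\zz)e^{\beta f_c(\oo_i)}$.

\begin{cor}
\label{cor:vector}
Suppose that every example satisfies $\norm{\zz}\le1$ and $y\inner{\ww^*,\zz}\ge\max\{1,\rho\sum_i|w^*_iz_i|\}$. Then Theorem \ref{thm:convergence} holds for the weighted network with $R=8+2\log(d\norm{\ww^*})$. With equalities in (\ref{eq:hyper}), SGD makes $O(d^3\rho^{-3}\log^2(d\norm{\ww^*}))$ updates.
\end{cor}

A small relative margin requires an almost exact cancellation, and this is destroyed by a slight relative perturbation of the weights.

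\begin{cor}
\label{cor:smoothed}
Fix any $\ww\in\reals^d$ and any $n$ inputs with $\zeta=0$, each of which contains a pattern with $w_i\neq0$. Multiply each $w_i$ by an independent uniform factor from $[1-u,1+u]$, where $0<u\le1$, and label the inputs by the resulting halfspace. With probability at least $1-\delta$ the relative margin is at least $u\delta/(2nd)$. In that event SGD, with the hyperparameters of Corollary \ref{cor:convergence} for this value of $\rho$, converges after $\mathrm{poly}(n,d,\log m,1/u,1/\delta)$ updates.
\end{cor}

The Perceptron has polynomial smoothed complexity under \textit{additive} perturbations \citep{blumdunagan}. A bound of the kind in Corollary \ref{cor:smoothed} cannot follow from the ordinary margin, since a small relative perturbation leaves a decision list unchanged.

\subsection{Lower Bound}
\label{sec:lower}

The factor $\Lambda/(\kappa\tau^2)$ in Theorem \ref{thm:convergence} cannot be removed. The proof is in Appendix \ref{app:lower}.

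\begin{theorem}
\label{thm:lower}
Let $d$ be larger than an absolute constant, and let $m=3$, $\rho=1/2$ and $\zeta=0$. Assume (\ref{eq:hyper}) and $\beta\ge2^{-d/100}$, and initialize $W=0$. There is a sequence of examples, labeled by a decision list, on which SGD makes at least $\lfloor\min\{2^{d/12},\Lambda/(5\kappa\tau^2)\}\rfloor$ updates.
\end{theorem}

\begin{remark}
\label{rem:eta}
With the other hyperparameters fixed, the number of updates grows like $1/\eta^2$ until it is exponential in $d$. The bound of \citet{bgms} grows only like $1/\eta$, which corresponds to a fixed amount of continuous time. Here the continuous time that is needed, namely $\eta$ times the number of updates, increases as the step size decreases. Thus SGD succeeds because of its discretization error.
\end{remark}

\section{Generalization}
\label{sec:generalization}

We now show that the global minimum found by SGD generalizes at every width, and that this is not true of all global minima.

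\subsection{Compression Bound}
\label{sec:compression}

Given the initialization, the output of SGD is determined by the sequence of examples on which it made updates. As in \citet{bgms}, the compression argument of \citet{lw} therefore applies.

\begin{theorem}
\label{thm:generalization}
Let $\mathcal D$ be a distribution on examples with relative margin $\rho$. Let the assumptions of Theorem \ref{thm:convergence} hold, with an initialization that is independent of $S\sim\mathcal D^n$, and let $n\ge2M$. With probability at least $1-\delta$, SGD on $S$ converges to a global minimum $W$ with
\[
\Pr_{(\xx,y)\sim\mathcal D}\big(yN_W(\xx)\le0\big)\le\frac{2\big(M\log n+\log(1/\delta)\big)}{n}.
\]
\end{theorem}

The network has $2kD$ parameters, and the bound depends on neither $k$ nor $D$. Together with Corollary \ref{cor:convergence}, it shows that SGD learns decision lists under every distribution with polynomially many examples and steps.

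\subsection{Expressiveness}
\label{sec:expressiveness}

Any positive amount of patch noise allows a wide network to memorize.

\begin{prop}
\label{prop:expressiveness}
Let $\sigma$ be GELU, SiLU or softplus, and let $\zeta>0$. Consider at most $k$ inputs with patches $\xx_p=\oo_{i(p)}+\bxi_p$, where the noise vectors are orthogonal to the patterns, have norm $\zeta$, and are distinct across all patches of all inputs. Then every labeling of these inputs has hinge loss zero for some $W$.
\end{prop}

We can apply this to a training set together with a test set whose labels are flipped. For large $k$, it gives a global minimum of $L_S$ that errs on the entire test set. By Theorem \ref{thm:generalization}, the minimum that SGD finds is nevertheless a good one.

\section{Other Models: Failure and Success Cases}
\label{sec:other}

In Section \ref{sec:failure} we show that piecewise linear activations and fixed features do not admit a similar guarantee. In Section \ref{sec:max} we consider hard max pooling, where the mechanism has a short analysis that does not need a small initialization.

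\subsection{Piecewise linear activations and kernels}
\label{sec:failure}

The construction behind Theorem \ref{thm:lower} gives an exponential gap between GELU and Leaky ReLU. The hyperparameters and the initialization in the next theorem include those of Corollary \ref{cor:convergence} for decision lists with $W=0$.

\begin{theorem}
\label{thm:leaky}
Let $\sigma(z)=\max\{\alpha z,z\}$ with $0\le\alpha\le1$ and any fixed choice of $\sigma'(0)\in[\alpha,1]$. Let $d$ be larger than an absolute constant, $2^{-d/100}\le\beta\le1$ and $\tau\le1$, and initialize $W=0$. For every width there is a sequence of examples with $m=3$ and $\zeta=0$, labeled by a decision list, on which SGD makes at least $\lfloor2^{d/12}\rfloor$ updates.
\end{theorem}

For kernels we use a result of \citet{bvw}, in the form stated by \citet{df}. For every map $\psi$ from $\{0,1\}^\ell$ to the unit ball of a Euclidean space of any dimension, there is a decision list $F$ such that every $\ww$ with $F(\zz)\inner{\ww,\psi(\zz)}\ge1$ for all $\zz$ has norm $2^{\Omega(\ell^{1/3})}$. An SGD update changes $\norm{\ww}$ by at most $\eta$, so the following is immediate.

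\begin{prop}
\label{prop:kernel}
For every such $\psi$ there is a sequence of examples, labeled by a decision list, on which SGD on the hinge loss of $\inner{\ww,\psi(\cdot)}$, started at zero, makes $2^{\Omega(\ell^{1/3})}/\eta$ updates.
\end{prop}

\subsection{Max pooling: a simple case}
\label{sec:max}

Let $\zeta=0$, $\sigma(z)=\max\{z,0\}^2$ and $N_W(\xx)=\max_pf_{+1}(\xx_p)-\max_pf_{-1}(\xx_p)$. In case of ties, the gradient is taken through any one maximizing patch of each class. In this model SGD is exactly a calibrated ranking algorithm in the sense of \citet{magri}, acting on the logarithms of the scores.

\begin{prop}
\label{prop:max}
Let $\lambda=2\eta v<1$. Suppose that initially all values $f_c(\oo_i)$ lie in $[f_{\min},f_{\max}]$, where $f_{\min}\ge2r(1-\lambda)^{-2r}$. On every sequence labeled by a decision list of length $r$, the number of updates is at most
\[
\frac{d}{\lambda^2}\left(\log\frac{2f_{\max}}{f_{\min}}+2r\log\frac1{1-\lambda}\right).
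\]
\end{prop}

For $\lambda=1/(2r)$ it suffices that $f_{\min}\ge8r$, and the bound is $O(dr^2\log(2f_{\max}/f_{\min}))$ at every width.

\section{Conclusion}
\label{sec:conclusion}

On linearly separable data, an over-parameterized network trained by plain SGD can be exponentially faster than the Perceptron, while keeping a mistake bound that holds for every width and every order of the examples. The proof rests on a loss that each finite step incurs through the curvature of the activation. This loss is absent both from gradient flow and from the linearized network.

The result has clear limits. It needs patches that are close to orthonormal patterns, and it does not cover fully connected networks. It does not give a polynomial bound for every halfspace, because some halfspaces rely on cancellations and have an exponentially small relative margin. Unlike the Perceptron bound, it depends on $d$, with an exponent that we did not optimize. Our lower bounds use zero initialization and an adversarial order. It would be interesting to know whether the same mechanism works for correlated patterns, for noisy labels, or for networks that pool each filter separately from a random initialization.

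\appendix

\section{Appendix}

We use the following notation. Let $\epsilon=\eta v=\tau/\Lambda$, and let
\[
\theta_{c,j,i}=\inner{\ww_{c,j},\oo_i},\qquad s_{c,i}=\beta f_c(\oo_i)=\frac\Lambda k\sum_{j=1}^k\sigma(\theta_{c,j,i}).
\]
For an example $(\xx,y)$, let
\[
Z_c=\sum_pe^{\beta f_c(\xx_p)},\qquad \pi_{c,p}=\frac{e^{\beta f_c(\xx_p)}}{Z_c},\qquad g_{c,i}=yc\sum_{p:\,i(p)=i}\pi_{c,p}.
\]
Then $\sum_i|g_{c,i}|=1$ for each class, and $\sum_{c,i}g_{c,i}=0$. An update occurs exactly when $Z_y<e^\beta Z_{-y}$, and (\ref{eq:sgd}) reads
\begin{equation}
\label{eq:update}
\ww_{c,j}\leftarrow\ww_{c,j}+\epsilon\,yc\sum_p\pi_{c,p}\,\sigma'(\inner{\ww_{c,j},\xx_p})\,\xx_p .
\end{equation}
We measure time in updates. A superscript $+$ on $\theta$, $s$ or $\Psi$ denotes the value after the update under consideration.

\subsection{Missing Proofs for Section \ref{sec:convergence}}

\subsubsection{Proof of Lemma \ref{lem:range}}

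Sort the non-zero coordinates of $\ww^*$ by decreasing magnitude, and split them into groups wherever the ratio between consecutive magnitudes exceeds $K$. Multiply each group by a positive constant, so that the largest magnitude becomes $1$ and the ratio at each split becomes exactly $K$. Lower groups receive larger constants. Call the result $\ww$. Its non-zero coordinates have magnitude in $[K^{1-d},1]$.

Fix an example, and consider the highest group that has a pattern occurring in it. Such a group exists by (\ref{eq:relative}). Let $\mu$ be its constant, and let $T\ge K^{1-d}$ be the sum of $|w_i|\phi_i$ over this group. Every coordinate $i$ in a lower group satisfies $|w_i-\mu w_i^*|\le|w_i|\le T/K$. There are at most $m$ patches and $m/K=\rho/8$, so
\[
y\inner{\ww,\phi}\ge\mu y\inner{\ww^*,\phi}-\frac{\rho T}8\ge\frac{7\rho T}8,\qquad\sum_i|w_i|\phi_i\le\frac{9T}8 .
\]
Define $a_{c,i}=\max\{cw_i,0\}+K^{-d}$. Then $Z^*_y-Z^*_{-y}\ge7\rho T/8$ and $Z^*_y+Z^*_{-y}\le9T/8+2mK^{-d}\le11T/8$. Hence $Z^*_y-Z^*_{-y}\ge\frac\rho2(Z^*_y+Z^*_{-y})$, which gives $Z^*_y/Z^*_{-y}\ge\frac{1+\rho/2}{1-\rho/2}\ge e^\rho$. \qed

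\subsubsection{Proof of Theorem \ref{thm:convergence}}
\label{app:convergence}

Take $a_{c,i}$ from Lemma \ref{lem:range}. Since $K\ge8$, we have
\begin{equation}
\label{eq:R}
R\ge8\qquad\text{and}\qquad R\ge\log\frac{4de^3}{\min_{c,i}a_{c,i}} .
\end{equation}
These are the only properties of $R$ that we use. Let $\omega=\rho\omega_0$. By (\ref{eq:omega}), on $[-\omega,\omega]$ we have
\begin{equation}
\label{eq:slope}
|\sigma'-1|\le\rho/50\qquad\text{and hence}\qquad|\log\sigma'|\le\rho/40 .
\end{equation}
By (\ref{eq:omega}) and (\ref{eq:hyper}), $\epsilon\le1/\Lambda\le\omega/560$ and $M\ge8/\rho$.

Suppose that SGD makes at least $M$ updates. We show by induction that for $0\le t\le M$, after $t$ updates,
\begin{equation}
\label{eq:induction}
|\theta_{c,j,i}|\le\omega/2\quad\text{and}\quad\norm{\ww_{c,j}}\le1+t\qquad\text{for all }c,j,i.
\end{equation}
This holds at $t=0$ by (\ref{eq:init}). Let $1\le t\le M$ and assume that it holds at all earlier times.

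\paragraph{Step 1: the effect of one update.}
Consider any of the first $t$ updates, and let $\delta_0=1/(4\Lambda M)$. Before this update the filters have norm at most $M$, so
\[
|\inner{\ww_{c,j},\xx_p}-\theta_{c,j,i(p)}|\le M\zeta\le\delta_0 .
\]
Thus all pre-activations lie in $[-\omega,\omega]$. By (\ref{eq:update}) and (\ref{eq:slope}), each filter moves by at most $2\epsilon\le\omega/2$. This proves the norm bound in (\ref{eq:induction}), and shows that $\theta^+_{c,j,i}\in[-\omega,\omega]$. Taking the inner product of (\ref{eq:update}) with $\oo_i$ gives
\begin{equation}
\label{eq:theta}
|\theta^+_{c,j,i}-\tilde\theta_{c,j,i}|\le\epsilon(2\kappa\delta_0+2\zeta)\le\delta_0,\qquad\text{where}\quad\tilde\theta_{c,j,i}=\theta_{c,j,i}+\epsilon\, g_{c,i}\,\sigma'(\theta_{c,j,i})\in[-\omega,\omega].
\end{equation}
Since $2\Lambda\delta_0\le1/M$, the mean value theorem and (\ref{eq:slope}) yield
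\begin{equation}
\label{eq:score}
|\beta f_c(\xx_p)-s_{c,i(p)}|\le\frac1M,\qquad|s^+_{c,i}-s_{c,i}-\tau_{c,i}\,g_{c,i}|\le\frac1M,
\end{equation}
for some $\tau_{c,i}\in[\tau_1,\tau_2]$, where $\tau_1=\tau e^{-\rho/20}$ and $\tau_2=\tau e^{\rho/20}$.

\paragraph{Step 2: no score falls below $-R$.}
Let $\Psi=\sum_{c,i}a_{c,i}e^{-s_{c,i}}$. For the update under consideration, define
\[
B_c=\sum_ia_{c,i}e^{-s_{c,i}}|g_{c,i}|=\frac1{Z_c}\sum_pa_{c,i(p)}\,e^{\beta f_c(\xx_p)-s_{c,i(p)}} .
\]
By (\ref{eq:score}), $B_c$ is within a factor $e^{1/M}$ of $Z_c^*/Z_c$. Lemma \ref{lem:range} and the condition $Z_y<e^\beta Z_{-y}$ therefore imply
\begin{equation}
\label{eq:B}
B_y\ge e^{\rho-\beta-2/M}B_{-y}.
\end{equation}
For $0\le g\le1$, convexity of the exponential gives
\[
e^{-\tau_1g}\le1-g(1-e^{-\tau_1})\le1-g\tau_1e^{-\tau_1},\qquad e^{\tau_2g}\le1+g(e^{\tau_2}-1)\le1+g\tau_2e^{\tau_2}.
\]
We have $g_{y,i}\ge0\ge g_{-y,i}$, so (\ref{eq:score}) implies
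\[
e^{-1/M}\,\Psi^+\le\Psi-\tau_1e^{-\tau_1}B_y+\tau_2e^{\tau_2}B_{-y}.
\]
By (\ref{eq:B}) and $\tau_1+\tau_2\le3\tau$,
\[
\log\frac{\tau_1e^{-\tau_1}B_y}{\tau_2e^{\tau_2}B_{-y}}\ge\rho-\beta-\frac2M-\frac\rho{10}-3\tau\ge\rho\left(1-\frac14-\frac14-\frac1{10}-\frac38\right)>0 .
\]
Hence $\Psi^+\le e^{1/M}\Psi$. Initially $|s_{c,i}|\le2$, so $\Psi\le4de^2$, and at time $t$ we have $\Psi\le4de^3$. All terms of $\Psi$ are positive, so (\ref{eq:R}) gives
\begin{equation}
\label{eq:floor}
s_{c,i}\ge-R\qquad\text{for all $c,i$ at time $t$.}
\end{equation}

\paragraph{Step 3: every update incurs a loss.}
On $[-\omega,\omega]$ define $H(\theta)=\int_0^\theta du/\sigma'(u)$, so that $H''=-\sigma''/(\sigma')^2$. We omit the indices $c,j,i$ for the moment. By Taylor's theorem, there is $\xi\in[-\omega,\omega]$ such that
\begin{equation}
\label{eq:clock}
H(\tilde\theta)-H(\theta)=\epsilon g-\frac{\sigma''(\xi)\,\sigma'(\theta)^2}{2\,\sigma'(\xi)^2}\,\epsilon^2g^2 .
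\end{equation}
By (\ref{eq:omega}) and (\ref{eq:slope}), the fraction lies in $[\kappa/5,6\kappa/5]$. Define
\[
A_{c,i}=\epsilon\sum g_{c,i},\qquad Q_{c,i}=\frac{\kappa\epsilon^2}5\sum g_{c,i}^2,
\]
where both sums are over the first $t$ updates. Initially $|H(\theta_{c,j,i})|\le2/\Lambda$, and the errors in (\ref{eq:theta}) change $H$ by at most $2\delta_0M\le1/\Lambda$ in total. Summing (\ref{eq:clock}), we find that at time $t$, for every $j$,
\begin{equation}
\label{eq:sandwich}
A_{c,i}-6Q_{c,i}-\frac3\Lambda\ \le\ H(\theta_{c,j,i})\ \le\ A_{c,i}-Q_{c,i}+\frac3\Lambda .
\end{equation}

\paragraph{Step 4: combining the two bounds.}
Fix $c$ and $i$. By (\ref{eq:floor}), some $j$ has $\sigma(\theta_{c,j,i})\ge-R/\Lambda$, and then $H(\theta_{c,j,i})\ge-2R/\Lambda$ by (\ref{eq:slope}). The upper bound in (\ref{eq:sandwich}) gives
\begin{equation}
\label{eq:AQ}
A_{c,i}-Q_{c,i}\ge-3R/\Lambda .
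\end{equation}
The $2d$ numbers $A_{c,i}$ sum to zero, because $\sum_{c,i}g_{c,i}=0$ at every update. Thus (\ref{eq:AQ}) implies
\begin{equation}
\label{eq:budget}
\sum_{c,i}Q_{c,i}\le\frac{6dR}\Lambda\qquad\text{and}\qquad A_{c,i}\le\frac{3(2d-1)R}\Lambda .
\end{equation}
Substituting (\ref{eq:AQ}) and (\ref{eq:budget}) in (\ref{eq:sandwich}), we get $|H(\theta_{c,j,i})|\le34dR/\Lambda$ for all $c,j,i$. Therefore $|\theta_{c,j,i}|\le35dR/\Lambda\le\omega/2$, which completes the induction.

Finally, the Cauchy--Schwarz inequality gives $\sum_ig_{c,i}^2\ge1/d$ for each class at every update. Applying (\ref{eq:budget}) with $t=M$,
\[
\frac{2\kappa\epsilon^2M}{5d}\le\frac{6dR}\Lambda,\qquad\text{that is,}\qquad M\le\frac{15\,d^2R\,\Lambda}{\kappa\tau^2}.
\]
This contradicts the definition of $M$. \qed

\subsubsection{Proof of Corollary \ref{cor:vector}}

Let $\ww=(\ww^*,-\ww^*)$, so that $\inner{\ww,\phi(\zz)}=\inner{\ww^*,\zz}$, and define
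\[
a_{c,i}=\frac1{\norm{\ww^*}}\left(\max\{cw_i,0\}+\frac1{2\sqrt d}\right).
\]
The assumptions imply $\norm{\ww^*}\ge1$, so $a_{c,i}\le2$ and (\ref{eq:R}) holds. For an example, let $T=\sum_i|w^*_iz_i|\ge1$. Since $\sum_i\phi_i(\zz)\le\sqrt d$, we have $\norm{\ww^*}(Z_y^*+Z^*_{-y})\le T+1\le2T$, whereas $\norm{\ww^*}(Z_y^*-Z^*_{-y})\ge\rho T$. As in Lemma \ref{lem:range}, this gives $Z_y^*\ge e^\rho Z^*_{-y}$. In the weighted network, $|g_{c,i}|=\phi_i(\zz)e^{s_{c,i}}/Z_c$ and $B_c=Z^*_c/Z_c$. The proof of Theorem \ref{thm:convergence} now applies unchanged. \qed

\subsubsection{Proof of Corollary \ref{cor:smoothed}}

Let $\tilde\ww$ be the perturbed vector. For one input, let $T=\max_i|w_i|\phi_i>0$, and condition on all factors except that of a maximizing coordinate. Then $\inner{\tilde\ww,\phi}$ is uniform on an interval of length $2uT$, so $|\inner{\tilde\ww,\phi}|<u\delta T/n$ has probability at most $\delta/n$. Also $\sum_i|\tilde w_i|\phi_i\le2dT$. A union bound over the inputs gives the relative margin, and Corollary \ref{cor:convergence} gives the number of updates. \qed

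\subsubsection{Proof of Theorems \ref{thm:lower} and \ref{thm:leaky}}
\label{app:lower}

We prove both theorems together. Since $W=0$ initially, the filters of each class remain equal. Since $\zeta=0$, each score has the form $s=\Lambda\sigma(\theta)$, and an update sets $\theta^+=\theta+\epsilon g\sigma'(\theta)$. We use two properties of this update.
\begin{itemize}
\item[(P1)] $s^+-s$ lies between $0$ and $g$.
\item[(P2)] There are $\nu\ge0$ and a function $h$ with slope in $[0.9,1.1]$ such that the following holds. For each of the two half-lines $s\ge1$ and $s\le-1$ there is a constant $\tau'\in[0,1]$ with $h(s^+)-h(s)\ge\tau'g-\nu$ whenever $s$ is in that half-line.
\end{itemize}
For Leaky ReLU, (P1) holds because $\tau\le1$. A score in either half-line cannot cross zero in one update, so (P2) holds with $h(s)=s$, $\nu=0$, and $\tau'=\tau$ or $\tau'=\alpha^2\tau$. For a curved activation, the proof of Theorem \ref{thm:convergence} shows that $|\theta|\le\omega$ at all times. Hence (P1) follows from (\ref{eq:slope}). By (\ref{eq:clock}), (P2) holds with $h(s)=\Lambda H(\sigma^{-1}(s/\Lambda))$, $\tau'=\tau$ and $\nu=6\kappa\tau^2/(5\Lambda)$. Here $h$ is defined on the interval $\Lambda\sigma([-\omega,\omega])$, which contains all scores. In both cases it suffices to force $\lfloor\min\{2^{d/12},1/(4\nu)\}\rfloor$ updates, where $1/0=\infty$.

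Let $r=\lfloor d/2\rfloor$. The decision list consists of the patterns $1,\dots,2r$ in this order, with labels $y_i=y_{r+i}=(-1)^{i+1}$ for $1\le i\le r$.

\paragraph{Phase 1: creating a gap.}
Consider the inputs $(\oo_i)$ for $i\le r$ and $(\oo_i,\oo_{i+1},\oo_{i+1})$ for $i<r$. Both have label $y_i$. As long as one of them has positive loss, present it. If this never ends we are done, so suppose that all of them reach loss zero. Let $s_i=s_{y_i,i}$ and $q_i=e^{s_i}-e^{s_{-y_i,i}}$. Zero loss on $(\oo_i)$ gives $s_i\ge s_{-y_i,i}+\beta$, and hence $\frac\beta2e^{s_i}\le q_i\le e^{s_i}$. Zero loss on the triples gives $q_i>2q_{i+1}$. Therefore
\[
s_{\mathrm{hi}}-s_{\mathrm{lo}}\ge\log(2^{r-4}\beta),\qquad\text{where}\quad s_{\mathrm{hi}}=\min\{s_1,s_2\},\quad s_{\mathrm{lo}}=\max\{s_{r-1},s_r\}.
\]
Now present the same sequence again, with every $\oo_i$ replaced by $\oo_{r+i}$. By orthogonality the first $r$ patterns are unaffected, and pattern $r+i$ ends with the same two scores as pattern $i$.

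The set $[s_{\mathrm{lo}}+1,s_{\mathrm{hi}}]\setminus(-1,1)$ contains an interval $[L,U]$ of length $G\ge(s_{\mathrm{hi}}-s_{\mathrm{lo}}-3)/2$. Let $\Delta=0.4G-7$. Since $\beta\ge2^{-d/100}$, for large $d$ we have $G\ge0.24\,d\log2$, and thus
\[
e^\Delta\ge2\cdot2^{d/12}\qquad\text{and}\qquad e^{-\Delta}<\beta .
\]

\paragraph{Phase 2: the decisive patterns stay hidden.}
From now on we use only the inputs $(\oo_{r-1},\oo_{r+1},\oo_{r+2})$ and $(\oo_r,\oo_{r+1},\oo_{r+2})$, which have opposite labels. We call the four scores of patterns $r-1$ and $r$ \textit{hidden}, and the four scores of patterns $r+1$ and $r+2$ \textit{visible}. Let $V_c=\log(e^{s_{c,r+1}}+e^{s_{c,r+2}})$, and restart the time at zero. We claim that at every time $t\le\min\{e^\Delta/2,1/(4\nu)\}$:
\begin{itemize}
\item[(a)] all hidden scores are at most $L$;
\item[(b)] $\min_cV_c\ge\min\{U,\max_cV_c\}-4$;
\item[(c)] $\min_cV_c\ge L+\Delta$.
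\end{itemize}
By (a) and (c), both inputs satisfy $0\le\log Z_c-V_c\le e^{-\Delta}$. Their outputs then differ by at most $2e^{-\Delta}/\beta<2$. So one of them has positive loss, and we present it next. The claim therefore implies both theorems.

At time zero the hidden scores are at most $L-1$, and each class has a visible score of at least $U$, so the claim holds. Assume that it holds at all times before $t$.

By (P1), each update so far raised a hidden score by at most its softmax weight, which is at most $e^{-\Delta}$. This proves (a).

For (b), let $y$ be the label in the last update. Before that update, $V_y<V_{-y}+\beta+e^{-\Delta}\le V_{-y}+2$. By (P1), the update raises $V_y$ and lowers $V_{-y}$, each by an amount in $[0,1]$. If afterwards $V_y\ge V_{-y}$, then the two differ by at most $4$. Otherwise the minimum has not decreased and the maximum has not increased. In both cases (b) holds.

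For (c), let $t_0\le t$ be the last time at which some visible score is at least $U$. By (b), $\min_cV_c\ge U-4$ at time $t_0$, which settles the case $t_0=t$. Otherwise, at time $t_0+1$ each class has a visible score of at least $U-5-\log2\ge U-6$. At that time the quantity
\[
\Phi=\sum_{s\text{ visible}}\max\{h(s)-h(L),0\}
\]
is therefore at least $1.8(G-6)$. From time $t_0+1$ to time $t$, every visible score that is at least $L$ lies in $[L,U]$, so (P2) applies to all of them with the same $\tau'$. In each update in this period, the two terms of the wrong class lose at most $\tau'+2\nu$ in total. In the correct class, (c) implies that at most one visible score is below $L$. Such a score and the hidden score each have softmax weight at most $e^{-\Delta}$, so the two terms of this class gain at least $\tau'(1-2e^{-\Delta})-2\nu$. Thus $\Phi$ decreases by at most $2e^{-\Delta}+4\nu$ per update, and by at most $2$ overall. At time $t$, some visible score is consequently at least
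\[
L+\frac{1.8(G-6)-2}{4\cdot1.1}\ \ge\ L+0.4G-3 .
\]
The right-hand side is at most $U$, so (b) gives $\min_cV_c\ge L+0.4G-7$. This is (c). \qed

\subsection{Missing Proofs for Section \ref{sec:generalization}}

\subsubsection{Proof of Theorem \ref{thm:generalization}}

Condition on the initialization, and let $p$ be the error bound in the theorem. We may assume that $p<1$. There are at most $n^M$ sequences of fewer than $M$ indices from $\{1,\dots,n\}$. Each defines a network, obtained by running SGD on the corresponding examples in order. This network is independent of the remaining examples, of which there are at least $n/2$. The probability that it has test error above $p$ and classifies all of them correctly is at most $e^{-pn/2}=\delta n^{-M}$. By Theorem \ref{thm:convergence}, the output of SGD is one of these networks, and almost surely it has loss zero on $S$. A union bound completes the proof. \qed

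\subsubsection{Proof of Proposition \ref{prop:expressiveness}}

For each input choose one patch, and let $\bxi$ be its noise vector. The noise vectors are distinct and have norm $\zeta$, so there is $b<\zeta^2$ with $\inner{\bxi,\bxi'}<b$ for every other noise vector $\bxi'$. Assign the filter $t(\bxi-b\sum_i\oo_i)$ to the desired class of this input, and set all unused filters to zero. For $t>0$, this filter has a positive pre-activation on the chosen patch and a negative one on all other patches. The three activations are bounded on the negative half-line and tend to infinity on the positive one. As $t\to\infty$, on each input the pooled score of the desired class tends to infinity and that of the other class stays bounded. \qed

\subsection{Missing Proofs for Section \ref{sec:other}}

Theorem \ref{thm:leaky} was proved in Appendix \ref{app:lower}.

\subsubsection{Proof of Proposition \ref{prop:max}}

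Write $f_{c,i}=f_c(\oo_i)$. An update multiplies the positive pre-activations of the selected pattern by $1+\lambda$ in the correct class and by $1-\lambda$ in the wrong class, and changes nothing else. Hence it multiplies one of the $2d$ values $f_{c,i}$ by $(1+\lambda)^2$ and another by $(1-\lambda)^2$.

Let $b_l=(1-\lambda)^{2(l-1)}f_{\min}-(l-1)$. This sequence is decreasing and satisfies $(1-\lambda)^2(b_l-1)\ge b_{l+1}$. We claim that at all times $f_{y_l,i_l}\ge b_l$ for every $l\le r$, and $f_{c,i}\ge b_{r+1}$ for all $c,i$. This holds initially. Suppose that $f_{c,i}$ is lowered on an input whose label is decided by rule $l$. The loss is positive, so before the update $f_{c,i}>f_{y_l,i_l}-1\ge b_l-1$. After the update, $f_{c,i}\ge b_{l+1}\ge b_{r+1}$. If $(c,i)=(y_{l'},i_{l'})$ for some $l'$, then pattern $i_{l'}$ occurs in the input and $y_{l'}\neq y_l$. Thus $l<l'$ and $b_{l+1}\ge b_{l'}$, which proves the claim.

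By assumption $b_{r+1}\ge(1-\lambda)^{2r}f_{\min}/2$. The product of the $2d$ values starts at no more than $f_{\max}^{2d}$ and never falls below $b_{r+1}^{2d}$. Every update multiplies it by $(1-\lambda^2)^2\le e^{-2\lambda^2}$. Therefore the number of updates is at most $d\lambda^{-2}\log(f_{\max}/b_{r+1})$, which gives the stated bound. \qed

\end{document}
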